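# Sharp Step Sizes and Unconditional Strong Convergence for a Viscosity-Type Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Fong proposed a viscosity-type extragradient method for finding a fixed point of an asymptotically nonexpansive mapping that is also a zero of the sum of an inverse-strongly accretive and an $m$-accretive operator. We prove that it converges strongly in every uniformly convex and $q$-uniformly smooth Banach space. We need neither a weakly continuous duality mapping nor their two hypotheses on the iterates, and we allow longer steps. Their step bound is linear in a relaxation parameter $r$. Ours is larger for every $r\in(0,1)$ and has order $r^{1/q}$ as $r\to0$, which is the best possible order over this class of spaces. In Hilbert spaces we find the exact threshold, both for maximal monotone operators and for variational inequalities. Optimality refers to bounds that hold for all values of the method's averaging parameter $\sigma$.

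## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$ and let $A:C\to H$. The variational inequality problem (VIP) asks for $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$. For monotone $L$-Lipschitz $A$, Korpelevich's extragradient method [3] approximates a solution by two projected steps of length $\lambda<1/L$ per iteration. The VIP is a case of the inclusion $0\in Az+Bz$, and many authors, for example Takahashi, Takahashi and Toyoda [14], have studied the problem of finding
$$z\in\Omega:=\operatorname{Fix}(T)\cap(A+B)^{-1}0 .$$

Let $E$ be a uniformly convex and $q$-uniformly smooth real Banach space, $1<q\le2$. Its generalized duality mapping $J_q$ is the derivative of $\|\cdot\|^q/q$, and by [17] there is a constant $\kappa$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa\|y\|^q\qquad(x,y\in E).\tag{1.1}$$
Let $B$ be $m$-accretive, with resolvents $J^B_\lambda=(I+\lambda B)^{-1}$. Let $A$ be $\alpha$-inverse-strongly accretive of order $q$, that is, $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$. Put
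$$\Lambda=(\alpha q/\kappa)^{1/(q-1)}.$$
In Hilbert spaces we take $q=2$ and $\kappa=1$, so that $\Lambda=2\alpha$.

For a contraction $f$ and an asymptotically nonexpansive $T$, Ceng and Fong [1] considered
$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n),\\ z_n=J^B_{\lambda_n}\big(x_n-\lambda_nAy_n+r_n(y_n-x_n)\big),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n .\end{cases}\tag{1.2}$$
The scheme with $\sigma_n=0$ and a nonexpansive mapping in place of $T^n$ is due to Sunthrayuth and Cholamjiak [13]. Both papers require
$$\sup_n\lambda_n/r_n<\Lambda .\tag{1.3}$$
Theorem 3.1 of [1] also assumes that $E$ has a weakly continuous duality mapping, which excludes $L^p[0,1]$ for $p\ne2$, and that $T^nx_n-T^{n+1}x_n\to0$. It concludes that $\{x_n\}$ converges to a solution if and only if $x_n-x_{n+1}\to0$.

We remove the continuity assumption and both conditions on the iterates. We also determine how far (1.3) can be relaxed. For $r_n=r$, Theorems 3.1 and 3.4 give the following bounds.

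| Setting | Admissible steps | Optimality (for $\sigma_n=0$) |
|---|---|---|
| Banach spaces as above | $\lambda<\Lambda\max\{\tau_q(r),r^{1/q}/20\}$, where $\tau_q(r)>r$ on $(0,1)$ | optimal order as $r\to0$ |
| Hilbert spaces | $\lambda<\alpha t_*(r)$, where $t_*(r)$ is the root of a cubic | exact threshold |
| Hilbert spaces, $B$ a subdifferential | $\lambda<\alpha(1+r)$ | exact threshold |

Under (1.3), the argument of the second resolvent is a convex combination of nonexpansive images of $x_n$. This structure is lost for longer steps, so new estimates are needed. To reach the order $r^{1/q}$ we linearize $A$ and use the resolvent of the linearization.

We know of no earlier result for (1.2) beyond (1.3) when $0<r_n<1$. For $r_n=\sigma_n=0$ in Euclidean spaces, Tran-Dinh and Nguyen-Trung [16] analyze the extragradient step with Lipschitz $A$ and 3-cyclically monotone $B$. Shehu [11] obtains a sharp step constant for reflected splittings, which are different methods.

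## 2. Preliminaries

Throughout, $E$ is as above and $C\subset E$ is nonempty, closed and convex. The mapping $J_q$ is uniformly continuous on bounded sets. A mapping $T:C\to C$ is asymptotically nonexpansive if each $T^n$ is $(1+\theta_n)$-Lipschitz, where $0\le\theta_n\to0$. We write $q'=q/(q-1)$ and
$$\varphi(x)=\frac{\|x\|^q}{q},\qquad N=\kappa\varphi,\qquad D(x,y)=\varphi(x)-\varphi(y)-\langle x-y,J_qy\rangle\ge0,$$
$$\omega(X)=\sup_{h\in E}\{\langle h,X\rangle-N(h)\}=\kappa^{1-q'}\|X\|^{q'}/q'\qquad(X\in E^*).$$

**Lemma 2.1** ([17]). *For each ball of $E$ there is a continuous, strictly increasing function $\Theta$ with $\Theta(0)=0$ such that, for points of the ball and convex coefficients $c_i$,*
$$D(w_1,w_2)\ge\Theta(\|w_1-w_2\|),\qquad \varphi\Big(\sum c_iw_i\Big)\le\sum c_i\varphi(w_i)-c_1c_2\Theta(\|w_1-w_2\|).$$

For $\tau>0$, call $(w,\xi)\in E\times E$ a *$\tau$-pair* if $\langle\xi,J_qw\rangle\ge\tau^{1-q}N(\xi)$. This property is preserved when both entries are multiplied by a positive number and when $\tau$ is increased. The assumption on $A$ says that $(x-y,\lambda(Ax-Ay))$ is a $(\lambda/\Lambda)$-pair.

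**Lemma 2.2.** *Let $w,h,z\in E$ and $Z=J_qz$.*

(a) *$D(w,z)\ge\omega(J_qw-Z)$ and $D(w+h,z)\le2D(w,z)+2N(h)$.*

(b) *If $(w,\xi)$ is a $\tau$-pair, then $\varphi(w-\xi)\le\varphi(w)-(\tau^{1-q}-1)N(\xi)$, and*
$$\langle\xi,Z\rangle\ge-\tau\,\omega(J_qw-Z),\qquad \langle\xi,Z\rangle\ge-2\tau D(w,z)+(1-2^{1-q})\tau^{1-q}N(\xi).$$

*Proof.* By (1.1), $0\le D(w\pm h,z)\le D(w,z)\pm\langle h,J_qw-Z\rangle+N(h)$, which gives (a). The first claim of (b) follows from (1.1). For the others, use $\langle\xi,J_qw-Z\rangle\le\eta^{1-q}N(\xi)+\eta\,\omega(J_qw-Z)$ with $\eta=\tau$ and $\eta=2\tau$. ∎

The next lemma replaces weak continuity of the duality mapping. Its proof adapts the methods of Reich [8] and Takahashi and Ueda [15]. For asymptotically nonexpansive mappings, see also [4, 12].

**Lemma 2.3.** *Let $S,T,f:C\to C$ be nonexpansive, asymptotically nonexpansive and a $\delta$-contraction, respectively, and let $W=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\neq\emptyset$. There is a unique $x^*\in W$ with $\langle f(x^*)-x^*,J_q(p-x^*)\rangle\le0$ for all $p\in W$. Moreover,*
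$$\limsup_n\langle f(x^*)-x^*,J_q(w_n-x^*)\rangle\le0\tag{2.1}$$
*whenever $\{w_n\}\subset C$ is bounded, $w_n-Sw_n\to0$ and $w_n-Tw_n\to0$.*

*Proof.* Choose $0<\epsilon_k\to0$ such that $V_k=(I+S+T^k+T^{k+1})/4$ is $(1+\epsilon_k^2)$-Lipschitz. For large $k$, the mapping $\epsilon_kf+(1-\epsilon_k)V_k$ is a contraction. Its fixed point $v_k$ satisfies $f(v_k)-v_k=(\epsilon_k^{-1}-1)(v_k-V_kv_k)$. Hence, for $w\in C$,
$$\langle f(v_k)-v_k,J_q(w-v_k)\rangle\le\epsilon_k\|w-v_k\|^q+\epsilon_k^{-1}\|w-V_kw\|\,\|w-v_k\|^{q-1}.\tag{2.2}$$
For $w=p\in W$ this gives
$$(1-\delta-\epsilon_k)\|v_k-p\|^q\le\langle f(p)-p,J_q(v_k-p)\rangle.\tag{2.3}$$
So $\{v_k\}$ is bounded and $v_k-V_kv_k\to0$. Lemma 2.1, applied to $V_kv_k-p$, shows that $v_k-Sv_k$, $v_k-T^kv_k$ and $v_k-T^{k+1}v_k$ tend to $0$. As $T$ is Lipschitz, $v_k-Tv_k\to0$.

Let $\mathcal U$ be a free ultrafilter and $\Phi(w)=\lim_{\mathcal U}\varphi(v_k-w)$. This function is continuous and coercive. By Lemma 2.1, every minimizing sequence in $C$ converges to its unique minimizer $x^*$ over $C$. We have $\Phi(Sx^*)\le\Phi(x^*)$ and $\Phi(T^mx^*)\le(1+\theta_m)^q\Phi(x^*)$. Thus $Sx^*=x^*$ and $T^mx^*\to x^*$, so $x^*\in W$.

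Minimality in the direction $f(x^*)-x^*$ and uniform continuity of $J_q$ give $\lim_{\mathcal U}\langle f(x^*)-x^*,J_q(v_k-x^*)\rangle\le0$. By (2.3), $\lim_{\mathcal U}\|v_k-x^*\|=0$. Put $w=w_n$ in (2.2), let $n\to\infty$, and then take the limit in $k$ along $\mathcal U$. This proves (2.1). Constant sequences give the variational inequality. Adding the inequalities for two solutions shows that they coincide. ∎

The following linearization is in the spirit of Lindenstrauss [5].

**Lemma 2.4.** *Let $B$ be $m$-accretive with $0\in\operatorname{dom}B\subset C$, and let $F$ be the closed linear span of $\operatorname{dom}B$. Let $A:C\to E$ satisfy $A0=0$, and suppose that $(w-w',Aw-Aw')$ is always a $\tau$-pair.*

(a) *There is a linear projection $P$ onto $F$ with $\|P\|\le1$ and $\langle P\xi,J_qw\rangle=\langle\xi,J_qw\rangle$ for $\xi\in E$, $w\in F$.*

(b) *For each $y_0\in\operatorname{conv}\operatorname{dom}B$ there is a bounded linear $L:F\to E$ such that $Ly_0=Ay_0$ and every $(w,Lw)$ is a $\tau$-pair. Moreover, $I+kPL$ maps $F$ onto $F$ for all $k>0$.*

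*Proof.* Limits of mappings below are pointwise weak limits along ultrafilters. They exist by reflexivity.

(a) A limit $\Pi$ of $J^B_\lambda$ as $\lambda\downarrow0$ is nonexpansive, maps $E$ into $C_0=\overline{\operatorname{conv}}\operatorname{dom}B$, and fixes $\operatorname{dom}B$. By strict convexity it fixes $C_0$.

For a finite set $\Sigma\subset C_0$ containing $0$, choose $o$ in the relative interior of $\operatorname{conv}\Sigma$. The nonexpansive mappings $w\mapsto(\Pi(o+tw)-o)/t$ take values in $F$ and fix $0$. They fix any given $w\in\operatorname{span}\Sigma$ once $t$ is small. Taking limits as $t\downarrow0$, and then as $\Sigma$ increases, gives a nonexpansive retraction $S$ of $E$ onto $F$.

Apply Lemma 2.3 on $E$ with this $S$, $T=I$ and $f\equiv\xi$. It gives a unique $P\xi\in F$ with $\langle\xi-P\xi,J_qw\rangle=0$ for all $w\in F$. Uniqueness implies linearity, and the choice $w=P\xi$ gives $\|P\|\le1$.

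(b) The set $K_h=\{\xi:(h,\xi)\text{ is a }\tau\text{-pair}\}$ is closed and convex, and its elements have norm at most a constant times $\|h\|$. Take $\Sigma$ as above with $y_0\in\Sigma$. Let $\chi$ be a smooth probability density on $\operatorname{span}\Sigma$, supported in the relative interior of $\operatorname{conv}\Sigma$. For $0<\epsilon<1$, the mapping
$$A_\epsilon w=\int A\big((1-\epsilon)w+\epsilon\zeta\big)\chi(\zeta)\,d\zeta$$
is $C^1$ near $\operatorname{conv}\Sigma$ in $\operatorname{span}\Sigma$, and $A_\epsilon w-A_\epsilon w'\in K_{w-w'}$. So $L_\epsilon=\int_0^1A_\epsilon'(ty_0)\,dt$ satisfies $L_\epsilon h\in K_h$ and $L_\epsilon y_0=A_\epsilon y_0-A_\epsilon0\to Ay_0$. Take limits in $\epsilon$ and then in $\Sigma$, and extend by continuity to obtain $L$.

By (a), $\langle PLw,J_qw\rangle\ge0$ on $F$, so $\|(I+kPL)w\|\ge\|w\|$ for all $k\ge0$. The method of continuity gives surjectivity. ∎

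**Lemma 2.5** ([18]). *Let $0\le a_{n+1}\le(1-\epsilon_n)a_n+\epsilon_nb_n$, where $\epsilon_n\in[0,1]$, $\sum\epsilon_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Main results

In this section $f:C\to C$ is a $\delta$-contraction and $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The mapping $A:C\to E$ is $\alpha$-inverse-strongly accretive of order $q$, the operator $B$ is $m$-accretive with $\operatorname{dom}B\subset C$, and $\Omega\ne\emptyset$.

**Algorithm 3.1** ([1]). Choose $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with sum $1$, together with $r_n,\sigma_n\in[0,1]$ and $\lambda_n>0$. Starting from $x_1\in C$, generate $\{x_n\}$ by (1.2).

Put $\tau_q(0)=0$ and $\tau_q(1)=1$. For $0<r<1$, let $\tau_q(r)$ be the solution $\tau\in(r,1)$ of
$$(\tau-r)^{1-q}=(1-r)^{1-q}+\big(r(1-\tau)\big)^{1-q}.\tag{3.1}$$
It exists and is unique, since the left side decreases from $\infty$ and the right side increases to $\infty$. We have $r<\tau_q(r)<2r$, and
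$$\tau_2(r)=\frac{1+r-(1-r)\sqrt{1+4r}}{2r}.$$

For $0\le r\le1$, let $t_*(r)$ be the real root of
$$\pi_r(t)=2(1+r)\big[(t-1)^2+r(2-r)\big]-t^3 .$$
Since $\pi_r'\le-8/3$, $\pi_r(2r)=2(1-r)(1+r^2)$ and $\pi_r(1+r)=-(1+r)(1-r)^2$, the root is unique and $2r\le t_*(r)\le1+r$. Both inequalities are strict for $r<1$.

**Theorem 3.1.** *Suppose that*

(C1) *$\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$;*

(C2) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(C3) *$\inf\lambda_n>0$ and, for some $\mu\in(0,1)$, one of the following holds:*

- (A) *$\lambda_n\le\mu\Lambda\max\{\tau_q(r_n),\,r_n^{1/q}/20\}$ for all $n$;*
- (B) *$E$ is a Hilbert space and $\lambda_n\le\mu\alpha\,t_*(r_n)$ for all $n$;*
- (C) *$E$ is a Hilbert space, $B$ is the subdifferential of a proper lower semicontinuous convex function, and $\lambda_n\le\mu\alpha(1+r_n)$ for all $n$.*

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ such that $\langle(I-f)x^*,J_q(x^*-p)\rangle\le0$ for all $p\in\Omega$.*

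*Proof.* In all three cases $\lambda_n\le\mu\Lambda$. Let $\underline\lambda=\inf\lambda_n$. By Lemma 2.2(b), $S=J^B_{\underline\lambda}(I-\underline\lambda A)$ is nonexpansive, and $\operatorname{Fix}(S)=(A+B)^{-1}0$. Lemma 2.3 provides $x^*$. Put
$$u_n=J^B_{\lambda_n}(x_n-\lambda_nAx_n),\quad \Delta_n=\varphi(x_n-x^*)-\varphi(z_n-x^*),\quad D_n=D(x_n-x^*,u_n-x^*).$$
Steps 1–5 show that there is $c_0>0$ with
$$\Delta_n\ge c_0(1-\sigma_n)D_n\qquad\text{for all }n.\tag{3.2}$$
Steps 6 and 7 deduce convergence.

**Step 1. Normalization and basic estimates.** Fix $n$ and drop the index. Translate $x^*$ to $0$, and replace $A$ and $B$ by $\lambda(A-Ax^*)$ and $\lambda(B+Ax^*)$. Then $A0=0$ and $R0=0$, where $R=(I+B)^{-1}$. Every $(w-w',Aw-Aw')$ is a $\tau$-pair with $\tau=\lambda/\Lambda\in[\underline\lambda/\Lambda,\mu]$. With $s=1-\sigma$, $\rho=rs$, $a=Ax$ and $a'=Ay$, we have
$$u=R(x-a),\qquad y=\sigma x+su,\qquad z=Rv,$$
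$$v=(1-r)x+ry-a'=(1-\rho)x+\rho u-a'.$$
Accretivity of $B$ and Lemma 2.2 give
$$\varphi(x)-\varphi(u)\ge D(x,u)+\langle a,J_qu\rangle\ge(1-\tau)D(x,u).\tag{3.3}$$
If $s=0$, then $z=u$ and (3.2) holds. Assume from now on that $s>0$.

Let $X,Y,Z$ be the images of $x,y,z$ under $J_q$. The function
$$G(w)=D(w,z)+\varphi(x)-\varphi(w)$$
is affine, with linear part $-Z$, and $G(z)=\Delta$. Also $G(w)\ge0$ whenever $\|w\|\le\|x\|$. Since $\langle v-z,Z\rangle\ge0$,
$$\Delta\ge G(v)=(1-\rho)D(x,z)+\rho G(u)+\langle a',Z\rangle.\tag{3.4}$$
The other expression for $v$, together with Lemma 2.2, gives
$$\Delta\ge(1-r)\omega(X-Z)+(r-\tau)\omega(Y-Z)+r\big(\varphi(x)-\varphi(y)\big).\tag{3.5}$$
If $\tau\le r$, then $\Delta\ge\tau s(\varphi(x)-\varphi(u))$, and (3.2) follows from (3.3). In Steps 2–5 we may therefore assume $\tau>r$.

**Step 2. Case (A) with $\tau\le\mu\bar\tau$, where $\bar\tau=\tau_q(r)$.** As $y$ lies between $x$ and $u$,
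$$D(x,u)=D(x,y)+D(y,u)+\langle x-y,Y-J_qu\rangle\ge D(x,y).$$
Also $\sigma\varphi(x)+s\varphi(u)-\varphi(y)=\sigma D(x,y)+sD(u,y)$. Hence (3.3) gives
$$\varphi(x)-\varphi(y)\ge\big(\sigma+s(1-\tau)\big)D(x,y)\ge(1-\tau)\omega(X-Y).$$
By the triangle inequality, Hölder's inequality and (3.1),
$$(\bar\tau-r)\omega(Y-Z)\le(1-r)\omega(X-Z)+r(1-\bar\tau)\omega(X-Y).$$
Inserting these bounds in (3.5), we obtain
$$\Delta\ge r\,\frac{\bar\tau-\tau}{1-\tau}\big(\varphi(x)-\varphi(y)\big)\ge rs(\bar\tau-\tau)D(x,u).$$
Since $r\ge\tau/2$ and $\bar\tau-\tau\ge(1-\mu)\tau$, this proves (3.2).

**Step 3. Case (A) with $\tau\le r^{1/q}/20$.** Here $r\ge(20\underline\lambda/\Lambda)^q$. By (3.3), it suffices to prove
$$\Delta\ge\frac\rho4\big(\varphi(x)-\varphi(u)\big).\tag{3.6}$$
For this purpose we may increase $\tau$ to $r^{1/q}/20$. Put $K=\tau^{1-q}$, $\nu=1-\rho$ and $\vartheta=1-2^{1-q}$, and abbreviate $D(w)=D(w,z)$. From $r\le\tau$ we get
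$$\tau\le20^{-q'}\le\tfrac1{400},\qquad K\ge20,\qquad rK=20^q\tau,\qquad\nu\ge\tfrac{399}{400}.$$
Also $(q-1)/2\le\vartheta\le1/2$.

Define $m,m',g,g'\in F=\overline{\operatorname{span}}\operatorname{dom}B$ by
$$\nu m=R(\nu(x-a)),\quad \nu m'=R(\nu x-a'),\quad u=\nu m+\rho g,\quad z=\nu m'+\rho g'.$$
Nonexpansiveness of $R$ gives
$$\|m\|,\|g\|\le\|x-a\|\le\|x\|,\qquad \|g'\|\le\|u\|\le\|x\|,$$
$$\|m'\|\le\|x-a'/\nu\|,\qquad \nu\|m-m'\|\le\|a\|+\|a'\|.$$
Since $G$ is affine, Lemma 2.2(b) yields
$$G(u)\ge\nu(K-1)N(a)+\rho G(g).\tag{3.7}$$
Similarly, $\nu G(m')\le G(z)=\Delta$. Moreover,
$$\varphi(m')-\varphi(x)\le D(x-a'/\nu)-D(x)-\langle a',Z\rangle/\nu .$$
By Lemma 2.2(a), therefore,
$$\nu D(m')\le\Delta+D(x)+2\nu^{1-q}N(a')-\langle a',Z\rangle.\tag{3.8}$$

Take $P$ and $L$ from Lemma 2.4 with $y_0=su$, and solve $g=w+(2/r)PLw$ for $w\in F$. Then
$$G(w)\ge\varphi(g)-\varphi(w)\ge\langle g-w,J_qw\rangle\ge(2/r)KN(Lw).$$
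Since $z\in F$, we also have $(2/r)\langle Lw,Z\rangle=G(w)-G(g)$. Thus
$$\langle Lw,Z\rangle\ge KN(Lw)-\tfrac r2G(g).\tag{3.9}$$

Put $m''=m+(2s/\nu)PLw$, so that $u=\nu m''+\rho w$. Since $y-su=\sigma x$, we can write $Ay-A(su)=\sigma\xi$ with $(x,\xi)$ a $\tau$-pair. As $A(su)=sLu$, the vector $a'$ is the convex combination
$$a'=\sigma\xi+s\nu Lm''+s\rho Lw .$$
Apply the last inequality of Lemma 2.2(b) to the first two terms and (3.9) to the third. Convexity of $N$ gives
$$\langle a',Z\rangle\ge-2\tau D(x)-2\tau s\nu D(m'')+\vartheta KN(a')+\tfrac12s\rho KN(Lw)-\tfrac12\rho^2G(g).$$
By Lemma 2.2(a),
$$\nu D(m'')\le2\nu D(m')+2\nu^{1-q}3^{q-1}\big(N(a)+N(a')+(2s)^qN(Lw)\big).$$
Combining the last two inequalities with (3.8) and $4\nu^{1-q}\le5$, we get
$$\begin{aligned}(1-4\tau s)\langle a',Z\rangle\ge{}&-4\tau s\Delta-6\tau D(x)-\big[5\cdot3^{q-1}\tau sN(a)+\tfrac12\rho^2G(g)\big]\\&+(\vartheta K-25\tau)N(a')+10\big(20^{q-1}-6^{q-1}\big)\tau s^2N(Lw).\end{aligned}$$
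The second line is nonnegative, because $\vartheta K\ge10/q'\ge25\cdot20^{-q'}$. The square bracket is at most $\rho G(u)/2$, by (3.7) and $\rho\nu(K-1)/2\ge9\cdot20^{q-1}\tau s$. Multiplying (3.4) by $1-4\tau s\ge0.99$ now gives
$$\Delta\ge(0.99\nu-6\tau)D(x)+0.49\rho G(u),$$
which implies (3.6).

**Step 4. Case (B).** Put $t=2\tau=\lambda/\alpha$, $d=x-u$, $w=z-u$ and $e=a-a'$. Then
$$b:=d-a\in Bu,\qquad b':=(1-\rho)d-w-a'\in Bz .$$
The four numbers
$$S_1=\langle a,x\rangle-\|a\|^2/t,\quad S_2=\langle b,u\rangle,\quad S_3=\langle a',y\rangle-\|a'\|^2/t,\quad S_4=\langle b',z\rangle$$
are nonnegative. Using $x-z=\rho(a+b)+a'+b'$, we find
$$\|x\|^2-\|z\|^2=2\rho(S_1+S_2)+2(S_3+S_4)+Q,\tag{3.10}$$
where
$$Q=\|d\|^2-2(1-\rho)\langle d,w\rangle+\|w\|^2+\tfrac2t\big(\rho\|a\|^2+\|a'\|^2\big)-2\rho\langle a,d\rangle+2\langle a',w-\sigma d\rangle .$$
For any vectors $\xi,\xi'$, completing the square in $\rho a+a'$ shows that
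$$\tfrac2t\big(\rho\|a\|^2+\|a'\|^2\big)-2\langle a,\xi\rangle+2\langle a',\xi'\rangle\ge\frac{\frac{2\rho}t\|e\|^2-2\langle e,\xi+\rho\xi'\rangle-\frac t2\|\xi'-\xi\|^2}{1+\rho},\tag{3.11}$$
with equality when $\rho a+a'=t(\xi-\xi')/2$. Thus $(1+\rho)Q\ge Q_*$, where
$$Q_*=(1+\rho)\big(\|d\|^2-2(1-\rho)\langle d,w\rangle+\|w\|^2\big)+\tfrac{2\rho}t\|e\|^2-2\rho\langle e,sd+w\rangle-\tfrac t2\|w-(\sigma+\rho)d\|^2 .$$

Let $k=t-r$, and write $e=st\,d-g$ and $w=sk\,d-h$. Expansion gives
$$Q_*=\tfrac12\Psi\|d\|^2+M\langle d,h-g\rangle+M'\langle d,g\rangle+\big(1+\rho-\tfrac t2\big)\|h\|^2-2\rho\langle g,h\rangle+\tfrac{2\rho}t\|g\|^2,\tag{3.12}$$
where
$$\begin{aligned}\Psi&=2-t+(2t^2-2t+6r-4rt)s+\big(2r^2-t-t(t-2r)^2\big)s^2-2rk^2s^3,\\ M&=(1-s)(2-t)+s\big((1+r-t)^2+1-r^2\big),\\ M'&=M-2r(1+r-t)s^2 .\end{aligned}$$
Since $2r<t<t_*(r)\le1+r$, we have $M\ge0$, and both $M'$ and $\Psi$ are concave in $s\in[0,1]$. The endpoint values of $M'$ are $2-t$ and $t^2-2t+2-2r^2\ge(t-2)^2/2$, so $M'\ge0$. Those of $\Psi$ are $2-t$ and $\pi_r(t)$, so $\Psi\ge t_*(r)-t$.

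The inequalities $\langle e,sd\rangle\ge\|e\|^2/t$ and $\langle b'-b,w\rangle\ge0$ read
$$st\langle d,g\rangle\ge\|g\|^2,\qquad sk\langle d,h-g\rangle\ge\langle h,h-g\rangle .$$
With $W=M/(sk)+2\rho$, they give
$$Q_*-\tfrac12\Psi\|d\|^2\ge\big(W+1-\rho-\tfrac t2\big)\|h\|^2-W\langle g,h\rangle+\tfrac ktW\|g\|^2\ge\tfrac W2\|h-g\|^2 .$$
The last inequality uses $k/t\ge1/2$, $W\ge2\rho$ and $t\le2$. Hence $2\Delta\ge(t_*(r)-t)\|d\|^2/4\ge(1-\mu)t\|d\|^2/4$, which proves (3.2).

**Step 5. Case (C).** We keep $t,d,w,e,b,b'$ and use (3.10) and (3.11). After normalization, $B=\partial\chi$ with $\chi\ge\chi(0)=0$. Therefore
$$S_4\ge\chi(z)\ge\chi(u)+\langle b,w\rangle\ge\langle b,w\rangle .$$
As also $S_4\ge0$, we obtain $2\Delta\ge Q+2(1-\rho)\langle d-a,w\rangle$.

Write $e=st\,e_0$, so that $\langle e_0,d-e_0\rangle\ge0$. Apply (3.11) with $\xi=\rho d+(1-\rho)w$ and $\xi'=w-\sigma d$ to get
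$$2\Delta\ge\|d\|^2+\|w\|^2-\frac t{1+\rho}\Big[2\rho s^2\langle e_0,d-e_0\rangle+2s\langle e_0,w\rangle+\tfrac12\|\rho(w-d)-\sigma d\|^2\Big].$$
The first two terms in the bracket sum to at most $2s\langle e_0,d+w-e_0\rangle\le\frac s2\|d+w\|^2$. By convexity, the third is at most $\frac s2\|w-d\|^2+\frac\sigma2\|d\|^2$. Since $(s+\sigma/2)(1+r)\le1+\rho$,
$$2\Delta\ge\Big(1-\frac t{1+r}\Big)\big(\|d\|^2+\|w\|^2\big)\ge(1-\mu)\|d\|^2 .$$
This completes the proof of (3.2).

**Step 6. A recursive inequality.** Return to the original variables and put $\epsilon_n=(1-\delta)\alpha_n/2$. For large $n$ we have $\theta_n\le(1+\theta_n)^q-1\le\epsilon_n$. Since $\Delta_n\ge0$,
$$\|x_{n+1}-x^*\|\le(1-\epsilon_n)\|x_n-x^*\|+\alpha_n\|f(x^*)-x^*\| .$$
So $\{x_n\}$, $\{u_n\}$, $\{z_n\}$ and $\{T^nz_n\}$ are bounded. Put $\Gamma_n=\varphi(x_n-x^*)$ and
$$\zeta_n=\langle f(x^*)-x^*,J_q(x_{n+1}-x^*)\rangle,\qquad \eta_n=\gamma_n\Delta_n+\beta_n\gamma_n\Theta(\|x_n-T^nz_n\|)\ge0.$$
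Convexity of $\varphi$ and Lemma 2.1 give, for large $n$,
$$\begin{aligned}\Gamma_{n+1}&\le\varphi\big(\alpha_n(f(x_n)-f(x^*))+\beta_n(x_n-x^*)+\gamma_n(T^nz_n-x^*)\big)+\alpha_n\zeta_n\\&\le(1-\epsilon_n)\Gamma_n-\eta_n+\alpha_n\zeta_n .\end{aligned}$$
As $\epsilon_n\le1/2$, the numbers $a_n=\Gamma_n+\eta_{n-1}/2$ satisfy
$$a_{n+1}\le(1-\epsilon_n)a_n+\alpha_n\Big[\zeta_n-\frac{\eta_{n-1}+\eta_n}{4\alpha_n}\Big].\tag{3.13}$$

**Step 7. Convergence.** By Lemma 2.5, it suffices to show that the bracket in (3.13) has nonpositive upper limit. We combine a subsequence argument in the spirit of Maingé [7] with Schu's use of consecutive powers [10].

Suppose that the bracket is at least $\epsilon>0$ for all $n$ in an infinite set. All limits below are taken along that set, and $j$ denotes either $n-1$ or $n$. Since $\{\zeta_n\}$ is bounded and $\alpha_n\to0$, we have $\eta_j\to0$. By (C1) and (C2),
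$$\Delta_j\to0,\qquad x_j-T^jz_j\to0,\qquad x_{j+1}-x_j\to0 .$$
Since $A$ is Lipschitz, $\|z_j-u_j\|\le M_1(1-\sigma_j)\|x_j-u_j\|$ for a constant $M_1$. Hence (3.3) gives $(1-\mu)D_j\le\Delta_j+M_2(1-\sigma_j)$ for a constant $M_2$. Multiplying by $D_j$ and using (3.2),
$$(1-\mu)D_j^2\le(D_j+M_2/c_0)\Delta_j\to0 .$$
By Lemma 2.1, $x_j-u_j\to0$, and so $x_j-z_j\to0$.

The powers of $T$ are uniformly Lipschitz. It follows that $x_n-T^{n-1}x_n\to0$ and $x_n-T^nx_n\to0$, whence $x_n-Tx_n\to0$. Next, the identity
$$u_n=J^B_{\underline\lambda}\big(u_n+(\underline\lambda/\lambda_n)(x_n-u_n)-\underline\lambda Ax_n\big)$$
gives $\|x_n-Sx_n\|\le2\|x_n-u_n\|\to0$, as in [6]. Now (2.1) and $x_{n+1}-x_n\to0$ yield $\limsup\zeta_n\le0$. This contradicts $\zeta_n\ge\epsilon$. Hence $a_n\to0$ and $x_n\to x^*$. ∎

**Remark 3.2.** Condition (1.3) implies (A), because $\tau_q(r)\ge r$. So Theorem 3.1 contains [1, Theorem 3.1], and the properties $x_n-x_{n+1}\to0$ and $T^nx_n-T^{n+1}x_n\to0$ become conclusions. It applies to all $L^p$, $1<p<\infty$, with $q=\min\{p,2\}$, and it does not need $\sup\sigma_n<1$.

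In a Hilbert space with $r_n=1/2$, condition (1.3) requires $\lambda/\alpha<1$. The bounds from (A), (B) and (C) are approximately $1.268$, $1.396$ and $1.5$. For $r_n=0$, condition (1.3) allows no step, while (B) allows $\lambda/\alpha<t_*(0)\approx0.639$ and (C) recovers Korpelevich's range $\lambda/\alpha<1$.

When $B$ is the normal cone of $C$, its resolvent is the metric projection $P_C$, and $(A+B)^{-1}0$ is the solution set $\operatorname{VI}(C,A)$ of the VIP. Case (C) then improves [1, Corollary 3.3].

**Corollary 3.3.** *Let $E$ be a Hilbert space, let $f,T,A$ be as above, and let $\Omega=\operatorname{Fix}(T)\cap\operatorname{VI}(C,A)\ne\emptyset$. Generate $\{x_n\}$ by Algorithm 3.1 with $P_C$ in place of $J^B_{\lambda_n}$. Assume (C1), (C2), $\inf\lambda_n>0$ and $\sup\lambda_n/(1+r_n)<\alpha$. Then $\{x_n\}$ converges strongly to the unique $x^*$ with $x^*=P_\Omega f(x^*)$.*

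We close with examples showing that the step bounds are sharp.

**Theorem 3.4.** *Let $\sigma_n=0$, $r_n=r\in[0,1]$ and $\lambda_n=\lambda=1$. For each ratio specified below there are a space $C=E$, operators $A,B$ as above, a nonexpansive $T$ and a constant $f$ such that $\Omega\ne\emptyset$, but Algorithm 3.1 has a constant orbit outside $\Omega$ for every choice of $\alpha_n,\beta_n,\gamma_n$.*

(i) *Any $\lambda/\alpha\ge1+r$, with $E=\mathbb R$ and $B=0$.*

(ii) *Any $\lambda/\alpha>t_*(r)$, with $E$ the Euclidean plane.*

(iii) *Any $\lambda/\Lambda>C_qr^{1/q}$, provided $r\le1/4$. Here $C_q$ depends only on $q\in(1,2]$, and $E$ is a three-dimensional uniformly convex and $q$-uniformly smooth space that depends on the parameters.*

*Proof.* It suffices to find $A,B$ with $A0=0\in B0$, and a point $x$ whose associated points $u=y$ and $z$ satisfy $u\ne x$ and $\|z\|\ge\|x\|$. Indeed, put
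$$f\equiv x,\qquad Tw=\min\{\|w\|,\|x\|\}\,x/\|x\| .$$
Then $0\in\Omega$, $x\notin\Omega$ and $T^nz=x$ for all $n\ge1$. So $x_1=x$ gives $x_n\equiv x$.

(i) Let $t=1/\alpha$, $A=tI$ and $x=1$. Then $u=1-t$ and $z=1+t(t-1-r)\ge1$.

(ii) We prescribe finitely many values and extend them, as in operator interpolation [9]. Let $t=1/\alpha$, and consider the formulas of Step 4 for scalars, with $s=d=1$. By (3.12), $Q_*=\pi_r(t)/2<0$ at $(e,w)=(t,t-r)$. Choose a nearby pair with $0<e<t$, $0<w<e-r$ and $Q_*<0$. Choose $a,a'$ with $a-a'=e$ that give equality in (3.11), so that $Q<0$. Define $b,b'$ as in Step 4, and fix $\epsilon>0$ with $4(1+r)\epsilon+Q<0$.

For large $m$, define in $\mathbb R^2$
$$\mathbf a=\Big(\frac{\epsilon+a^2/t}m,\,a\Big),\qquad \mathbf b=\Big(\frac{\epsilon+b}m,\,b\Big),$$
$$\mathbf a'=\Big(\frac{\epsilon+a'+a'^2/t}m,\,a'\Big),\qquad \mathbf b'=\Big(\frac{\epsilon+b'(1-w)}m,\,b'\Big),$$
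$$x=(m,0),\qquad u=x-\mathbf a-\mathbf b,\qquad z=x-r(x-u)-\mathbf a'-\mathbf b'.$$
As $m\to\infty$, each of $S_1,\dots,S_4$ tends to $\epsilon$, and
$$\langle\mathbf a-\mathbf a',x-u\rangle-\|\mathbf a-\mathbf a'\|^2/t\to e(1-e/t)>0,$$
$$\langle\mathbf b'-\mathbf b,z-u\rangle\to(e-r-w)w>0.$$
By (3.10), $\|z\|>\|x\|$ for large $m$.

Set $A0=0$, $Ax=\mathbf a$ and $Au=\mathbf a'$. Then $I-2\alpha A$ is nonexpansive on $\{0,x,u\}$, so Kirszbraun's theorem [2] extends $A$ to an $\alpha$-inverse-strongly monotone mapping on $\mathbb R^2$. The data $B0=0$, $Bu=\mathbf b$, $Bz=\mathbf b'$ are strictly monotone, hence inverse-strongly monotone with some positive constant. The same argument extends $B$ to a continuous monotone mapping on $\mathbb R^2$, which is maximal monotone.

(iii) Let $|\cdot|$ be the norm on $\mathbb R^2$ whose unit ball consists of the points within Euclidean distance $1$ of $\{0\}\times[-2,2]$. Its unit sphere is $C^{1,1}$, so the norm is $q$-uniformly smooth. Let $(j_1,j_2)$ be its generalized duality mapping. On the segments $\{\pm1\}\times[-2,2]$ we have $(j_1,j_2)=(\xi_1,0)$. On the rest of the unit sphere, $\xi_2j_2>0$.

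For $\iota\ge0$, give $\mathbb R^2\times\mathbb R$ the norm
$$\|(\xi,h)\|_\iota^q=|\xi|^q+\iota\|\xi\|_2^q+|h|^q .$$
These norms satisfy (1.1) with a common constant $\bar\kappa$ depending only on $q$, and they are uniformly convex for $\iota>0$. Put
$$C_q=1280^{1/q}(8\bar\kappa/q)^{1/(q-1)}.$$
Given $\tau>C_qr^{1/q}$, let $\alpha=\bar\kappa\tau^{1-q}/q$ and $b=(8\alpha)^{-1/(q-1)}$. Then $1/\Lambda=\tau$ and $b^q>1280r$. Using a smaller admissible constant in (1.1) with the same $\tau$ only decreases $\alpha$, so the example also applies to the best constant.

Let $\ell(\xi)=2\xi_1+\xi_2$ and $\psi=\max\{\ell-3,0\}$. For $\epsilon,M>0$, define $B(\xi,h)=(0,\xi_2,0)$ and
$$A(\xi,h)=\Big(\tfrac b4\big(\tfrac34\epsilon^q\xi_1-\epsilon^{q-1}h\big)+20b^{1-q}\epsilon^q\psi(\xi),\ \ M\epsilon^q\xi_2,\ \ bh-\epsilon\psi(\xi)\Big).$$
The linear operator $B$ is $m$-accretive, because each norm is even in $\xi_2$.

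For $i=0,1$, let $L_i$ be the linear mapping obtained from $A$ by replacing $\psi$ with $i\ell$. Then $Aw-Aw'$ is a convex combination of $L_0(w-w')$ and $L_1(w-w')$. Thus $A$ is $\alpha$-inverse-strongly accretive provided that
$$\langle L_iw,J_qw\rangle-\alpha\|L_iw\|_\iota^q>0\qquad(w\ne0,\ i=0,1).\tag{3.14}$$

First take $\iota=0$ and $w=(\xi,h)$. We have $\alpha b^{q-1}=1/8$ and
$$\epsilon|\ell||h|^{q-1}\le\tfrac b4|h|^q+(4/b)^{q-1}\epsilon^q|\ell|^q .$$
So the third coordinate contributes at least $\frac b2|h|^q-5ib^{1-q}\epsilon^q|\ell|^q$ to (3.14). Young's inequality also gives $\epsilon^{q-1}|hj_1|\le|h|^q+\frac12\epsilon^q|j_1|^{q'}$. For fixed $M$ and $|\xi|=1$, the left side of (3.14) is therefore at least
$$\big(\tfrac b4-o(1)\big)|h|^q+\epsilon^q\big(\Phi_i(\xi)+M\xi_2j_2-o(1)\big),$$
uniformly as $\epsilon\to0$, where
$$\Phi_i=\tfrac b4\big(\tfrac34\xi_1j_1-\tfrac12|j_1|^{q'}\big)+5ib^{1-q}\big(4\ell j_1-|\ell|^q\big).$$
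On the two segments, $\ell j_1=|\ell|\le4$, so $\Phi_i\ge b/16$ there. By compactness we can choose $M$ such that $\Phi_i+M\xi_2j_2>0$ on the whole unit sphere. Now choose $\epsilon$ small. Homogeneity gives (3.14) for $\xi\ne0$, and for $\xi=0$ the lower bound $(\frac b4-o(1))|h|^q$ suffices.

Take $x=(1,2,0)$, so that $\|x\|_0=1$. With $c=3b/16+20b^{1-q}$,
$$u=(1-c\epsilon^q,\ 1-M\epsilon^q,\ \epsilon).$$
Thus $\psi$ vanishes at $u$, and the first coordinate of $Au$ is at most $-b\epsilon^q/16$. Since $r\le1/4$ and $b^q>1280r$,
$$\|z\|_0\ge z_1\ge1+\epsilon^q\big(\tfrac b{16}-rc\big)\ge1+\epsilon^q\big(\tfrac b{64}-20rb^{1-q}\big)>1 .$$
By compactness and continuity, both (3.14) and $\|z\|_\iota>\|x\|_\iota$ persist for small $\iota>0$. ∎

The best constant in front of $r^{1/q}$ is not determined here. Neither is the exact threshold for a prescribed $\sigma\in(0,1)$.
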